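\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\tb}[1]{\tilde{\boldsymbol{#1}}}
\newcommand{\cb}[1]{\check{\boldsymbol{#1}}}
\newcommand{\dbl}[2]{[\![#1,\,#2]\!]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\sT}{{\sf T}}
\newcommand{\su}{{\sf u}}
\newcommand{\sv}{{\sf v}}
\newcommand{\sfa}{{\sf a}}
\newcommand{\sfb}{{\sf b}}
\newcommand{\sH}{{\sf H}}
\newcommand{\PCA}{{\rm PCA}}
\newcommand{\PL}{{\rm PL}}
\newcommand{\toW}{\xrightarrow{W_2}}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\title{A Short Proof of State Evolution for Approximate Message Passing with PCA Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

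\begin{document}
\maketitle

\begin{abstract}
A rank-$1$ signal is observed in rotationally invariant noise, and Approximate Message Passing (AMP) is started from the estimate given by Principal Component Analysis (PCA). Mondelli and Venkataramanan determined the high-dimensional limit of this algorithm when the free cumulants of the noise are non-negative. We give a short proof of their result, for both symmetric and rectangular matrices. It uses no auxiliary algorithm, no earlier state evolution theorem and no theorem on outlier eigenvectors. We sample the predicted limit, and couple the sample with the noise so that it nearly solves the AMP equations. The first of these equations identifies the first sampled vector with the PCA estimate. The covariance formula comes from evaluating the defining identity of the $R$-transform at a block triangular matrix. The sign condition on the cumulants is not needed.
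\end{abstract}

\section{Introduction}

Our subject is the recovery of a rank-$1$ signal from one noisy matrix. The observation is either symmetric,
\begin{equation}\label{eq:sq}
\bs X=\frac{\alpha}{n}\bs u^*{\bs u^*}^\sT+\bs W\in\reals^{n\times n},
\end{equation}
or rectangular,
\begin{equation}\label{eq:rect}
\bs X=\frac{\alpha}{m}\bs u^*{\bs v^*}^\sT+\bs W\in\reals^{m\times n}.
\end{equation}
Here $\alpha>0$ is the signal strength, and the law of $\bs W$ is invariant under rotations. Once $\alpha$ exceeds a spectral threshold, the top eigenvector or singular vector of $\bs X$ is correlated with the signal \cite{BGN11,BGN12}. This is the PCA estimate. Approximate message passing (AMP) refines an estimate by alternating multiplications by $\bs X$ with entrywise denoising. Memory terms built from the free cumulants of the noise keep the effective noise Gaussian, and its covariance obeys a deterministic recursion called \emph{state evolution} \cite{OCW16,Fan22}.

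The state evolution theorem of Fan \cite{Fan22} requires a starting vector independent of $\bs W$, which excludes PCA. Mondelli and Venkataramanan \cite{MV21} found the memory terms and the state evolution for the PCA start. Their proof applies Fan's theorem to an artificial AMP, whose first phase is a long linear iteration approaching PCA. Letting the length of that phase diverge requires a contraction argument on a space of infinite matrices, followed by several comparisons between algorithms. The contraction argument needs non-negative free cumulants.

\paragraph{Main contribution.}
We prove both theorems of \cite{MV21} directly, working only with the iterations that the algorithm performs. The PCA start is treated as one implicit equation, $\bs u^1=\bs f^1/\alpha$. It puts a single diagonal entry into the otherwise nilpotent matrix of average derivatives of the denoisers. The proof then has two ingredients: an identity for block triangular matrices (Lemma \ref{lem:block}), and a Gram--Schmidt coupling for Haar matrices (Lemma \ref{lem:couple}). Both are proved here. The limiting PCA overlap is a consequence of the argument and is not assumed.

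The signs of the cumulants play no role. The result thus holds for every compactly supported noise spectrum and every $\alpha$ above the threshold, as conjectured in \cite{MV21}.

\paragraph{Related work.}
The PCA start was analyzed for Gaussian noise by Montanari and Venkataramanan \cite{MoV21}. For rotationally invariant noise, Zhong, Wang and Fan \cite{ZWF21} allow higher rank and cumulants of any sign. They also use a long linear phase, and they need a large signal strength. Closest in aim is the work of Chen, Liu and Ma \cite{CLM25}, who avoid both the linear phase and these restrictions for a different algorithm, orthogonal AMP. They assume a H\"older continuous spectral density, write the singular vectors through resolvents, and regard the spectral step as one update of that algorithm. Spectral starts in generalized linear models are treated in \cite{ZJVM26}.

Several of our ideas have precedents. The view of PCA as a fixed point of linear AMP, and the spectral gap step that identifies it, are in \cite{MV21}. For an independent start, the memory terms were written as the $R$-transform of a matrix in \cite{OCW16}. In that setting, Liu and Ma \cite{LM24}, building on \cite{DSL24}, split off the divergence-free part of each iterate and solve the resulting linear recursion. They then invoke the state evolution of orthogonal AMP. We use the same splitting, and Lemma \ref{lem:sq} extends their description of the covariance. Comparing AMP in one step with a Gaussian process is the approach of Reeves \cite{Ree25} for Gaussian matrices. Our coupling is a version of Haar conditioning \cite{RSF19,Tak20}, close to the sequential constructions in \cite{Lu21,CYF26}. Obtaining derivatives of matrix functions from block triangular matrices is classical \cite{Mat96,Hig08}. Our contribution is the use of this last device for the covariance, together with the observation that a sampled solution can satisfy the implicit first equation.

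\section{Preliminaries}\label{sec:prel}

\paragraph{Notation and definitions.}
Limits are taken as $n\to\infty$ and hold almost surely. Eigenvalues $\lambda_i(\cdot)$ and singular values $\sigma_i(\cdot)$ are in decreasing order, and $\langle\bs a\rangle$ is the average of the entries of $\bs a$. An \emph{array} $\bs A$ has $n$ (or $m$) rows and a fixed number of columns. Its columns are $\bs a^t$, and its rows, read as column vectors, are $a_i$. We write $\bs A\approx\bs A'$ if $\|\bs A-\bs A'\|_F^2/n\to0$. We write $\bs A\toW A$ if the empirical law of the rows converges to the law of $A$ weakly and with its second moment. Two standard facts will be used.
\begin{itemize}
\item[(F1)] If $\bs A\toW A$, then $\frac1n\sum_i\psi(a_i)\to\E\,\psi(A)$ for all continuous $\psi$ of at most quadratic growth. Also, $\bs A'\toW A$ whenever $\bs A'\approx\bs A$. See \cite[Chapter 6]{Vil09}.
\item[(F2)] Let $\bs A\toW A$. If, for each $n$, the array $\bs Z$ is independent of $\bs A$ and has i.i.d.\ rows distributed as a Gaussian vector $Z$, then $(\bs A,\bs Z)\toW(A,Z)$ with $Z$ independent of $A$.
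\end{itemize}
For (F2), apply Hoeffding's inequality conditionally on $\bs A$ to bounded Lipschitz test functions, a chi-square tail bound to $\|\bs Z\|_F^2$, and the Borel--Cantelli lemma. The dependence between different values of $n$ is irrelevant. Fact (F1) covers the class $\PL(2)$ of functions with $|\psi(a)-\psi(a')|\le C(1+\|a\|+\|a'\|)\|a-a'\|$.

If $f$ is analytic near the eigenvalues of a matrix $M$, then $f(M)$ is defined as $p(M)$, for any polynomial $p$ that agrees with $f$ to high enough order at those eigenvalues \cite[Chapter 1]{Hig08}. This definition respects sums and products, and $Mf(NM)=f(MN)M$. For square matrices of equal size, we set
\[
\dbl{M}{N}=\begin{pmatrix}M&N\\0&M^\sT\end{pmatrix}.
\]

\paragraph{Rank-$1$ estimation -- Symmetric square matrices.}
In \eqref{eq:sq}, let $\|\bs u^*\|^2=n$ and $\bs W=\bs O^\sT\diag(\bs\lambda)\bs O$, where $\bs O$ is Haar orthogonal and independent of $(\bs u^*,\bs\lambda)$. We assume that
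\begin{equation}\label{eq:ass}
\bs u^*\toW U_*,\qquad \bs\lambda\toW\Lambda,\qquad \max_i\lambda_i\to b,\qquad \limsup\|\bs W\|_{\rm op}\le C,
\end{equation}
where $b$ is the maximum of the compact support of $\Lambda$ and $C$ is a constant.

\paragraph{PCA -- Symmetric square matrices.}
Let $\bs u_\PCA$ be a top unit eigenvector of $\bs X$, with $\langle\bs u_\PCA,\bs u^*\rangle\ge0$. Put $G(\zeta)=\E\{(\zeta-\Lambda)^{-1}\}$ for $\zeta>b$. The $R$-transform $R(z)=G^{-1}(z)-1/z$ is analytic on $[0,G(b^+))$. Its Taylor series at $0$ is $\sum_{j\ge0}\kappa_{j+1}z^j$, where the $\kappa_j$ are the free cumulants of $\Lambda$ \cite[Lecture 12]{NS06}. For $\alpha>\alpha_{\rm s}=1/G(b^+)$, define
\begin{equation}\label{eq:theta}
x=\frac1\alpha,\qquad \theta=G^{-1}(x)=\alpha+R(x)>b,\qquad \rho^2=\frac{-x^2}{G'(\theta)}=1-x^2R'(x),\qquad\rho>0.
\end{equation}

\paragraph{Rank-$1$ estimation -- Rectangular matrices.}
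In \eqref{eq:rect}, let $m\le n$, $m/n\to\gamma\in(0,1]$, $\|\bs u^*\|^2=m$ and $\|\bs v^*\|^2=n$. Let $\bs W=\bs O^\sT\diag(\bs\lambda)\bs Q$, where the middle factor is $m\times n$ and $\lambda_i\ge0$. The Haar matrices $\bs O$, $\bs Q$ and the triple $(\bs u^*,\bs v^*,\bs\lambda)$ are independent. We assume \eqref{eq:ass} and $\bs v^*\toW V_*$.

\paragraph{PCA -- Rectangular matrices.}
Now $\bs u_\PCA$ is a top left unit singular vector, with the same sign convention. Let $\bar\Lambda$ have law $\gamma\,{\rm Law}(\Lambda)+(1-\gamma)\delta_0$. For $\zeta>b$, put $\phi(\zeta)=\E\{\zeta/(\zeta^2-\Lambda^2)\}$, $\bar\phi(\zeta)=\E\{\zeta/(\zeta^2-\bar\Lambda^2)\}$ and $D=\phi\bar\phi$. The rectangular $R$-transform is given by
\begin{equation}\label{eq:Rrect}
1+R(z)=\zeta\phi(\zeta),\qquad\text{equivalently}\qquad 1+\gamma R(z)=\zeta\bar\phi(\zeta),\qquad\text{where }\zeta=D^{-1}(z).
\end{equation}
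It is analytic on $[0,D(b^+))$, with Taylor series $\sum_{j\ge1}\kappa_{2j}z^j$, where the $\kappa_{2j}$ are the rectangular free cumulants \cite{BG09,BGN12}. We write $r(z)=R(z)/z$. For $\alpha/\sqrt\gamma>\tilde\alpha_{\rm s}=D(b^+)^{-1/2}$, define
\begin{equation}\label{eq:thetarect}
x=\frac{\gamma}{\alpha^2},\qquad\theta=D^{-1}(x)>b,\qquad\rho^2=\frac{-2x\phi(\theta)}{D'(\theta)},\qquad\rho>0.
\end{equation}

In both models, $\hat\Lambda$ denotes the empirical law of the eigenvalues (singular values) of $\bs X$ other than the largest. Its transforms and cumulants carry hats. As $\hat\Lambda$ has an atom at the top of its support, $\hat R$ is defined on all of $[0,\infty)$.

\section{State Evolution with PCA Initialization}

\subsection{Symmetric Square Matrices}

Let $\su_2,\su_3,\ldots:\reals\to\reals$ be Lipschitz and continuously differentiable, acting on vectors entrywise. The algorithm of \cite{MV21} is
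\begin{equation}\label{eq:AMP}
\bs u^1=\sqrt n\,\bs u_\PCA,\qquad \bs f^t=\bs X\bs u^t-\sum_{i=1}^t\sfb_{t,i}\bs u^i,\qquad\bs u^{t+1}=\su_{t+1}(\bs f^t),\qquad t\ge1,
\end{equation}
with memory coefficients
\begin{equation}\label{eq:mem}
(\sfb_{t,i})=\hat R(\hat\Phi),\qquad
\hat\Phi=\begin{pmatrix}1/\alpha&&&\\ \langle\su_2'(\bs f^1)\rangle&0&&\\ &\langle\su_3'(\bs f^2)\rangle&0&\\&&\ddots&\ddots\end{pmatrix}.
\end{equation}

Its state evolution consists of the random variables
\begin{equation}\label{eq:SEvar}
F_t=\mu_tU_*+Z_t,\qquad U_1=F_1/\alpha,\qquad U_{t+1}=\su_{t+1}(F_t),
\end{equation}
where $Z\sim\normal(0,\Sigma)$ is independent of $U_*$. Let $\Delta=(\E\{U_sU_t\})_{s,t}$, and let $\Phi$ be $\hat\Phi$ with $\E\{\su_t'(F_{t-1})\}$ in place of $\langle\su'_t(\bs f^{t-1})\rangle$. The parameters start from $\mu_1=\alpha\rho$ and $\Sigma_{11}=\alpha^2(1-\rho^2)$, and they obey
\begin{equation}\label{eq:SE}
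\mu_t=\alpha\,\E\{U_tU_*\},\qquad \dbl{B}{\Sigma}=R\big(\dbl{\Phi}{\Delta}\big).
\end{equation}
In particular $B=R(\Phi)$. Equation \eqref{eq:SE} is a recursion for the leading $t\times t$ blocks, which we mark by a single subscript $t$. The law of $(U_*,F_1,\ldots,F_{t-1})$ determines $\mu_t$, $\Phi_t$ and $\Delta_t$, and hence $\Sigma_t$. By \eqref{eq:theta}, the starting values satisfy \eqref{eq:SE} with $\Delta_{11}=1$.

\begin{theorem}\label{thm:sq}
Consider the model \eqref{eq:sq} under the assumptions of Section \ref{sec:prel}, with $\alpha>\alpha_{\rm s}$. Every $\Sigma_t$ is positive semidefinite. For every $T\ge1$ and $\psi\in\PL(2)$, the iterates \eqref{eq:AMP} almost surely satisfy
\[
\lim_{n\to\infty}\frac1n\sum_{i=1}^n\psi(u_i^*,u_i^1,\ldots,u_i^{T+1},f_i^1,\ldots,f_i^T)=\E\{\psi(U_*,U_1,\ldots,U_{T+1},F_1,\ldots,F_T)\}.
\]
\end{theorem}

\paragraph{Relation to the original formulas.}
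In \cite{MV21}, the coefficients and the covariance are written entry by entry, as the series
\begin{equation}\label{eq:series}
(\sfb_{t,i})=\sum_{j\ge0}\hat\kappa_{j+1}\hat\Phi^j,\qquad \Sigma=\sum_{j,k\ge0}\kappa_{j+k+2}\,\Phi^j\Delta(\Phi^\sT)^k.
\end{equation}
Appendix \ref{app:free} shows that the first series equals \eqref{eq:mem} whenever it converges, that is, whenever it defines an algorithm. It also shows that the second converges and equals \eqref{eq:SE} under the hypothesis of \cite{MV21} that $\kappa_j\ge0$ for $j\ge2$. Thus Theorem \ref{thm:sq} contains \cite[Theorem 1]{MV21}. The closed forms remain meaningful when the series diverge.

\paragraph{Assumptions of the theorem.}
The last two conditions in \eqref{eq:ass} are implicit in \cite{MV21}, whose proof relies on the limits of $\lambda_1(\bs X)$, $\lambda_2(\bs X)$ and $\|\bs X\|_{\rm op}$ from \cite{BGN11}. Some condition of this kind is necessary: one noise eigenvalue above $\theta$ would leave $\Lambda$ unchanged and capture the top eigenvector. We need no moment of $U_*$ beyond the second, and $\Sigma$ may be singular.

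\subsection{Rectangular Matrices}

Let $\sv_2,\sv_3,\ldots$ be further Lipschitz and continuously differentiable functions. The algorithm starts from
\begin{equation}\label{eq:initrect}
\bs u^1=\sqrt m\,\bs u_\PCA,\qquad\bs g^1=\frac{\bs X^\sT\bs u^1}{1+\gamma\hat R(x)},\qquad\bs v^1=\frac\gamma\alpha\bs g^1,
\end{equation}
and continues for $t\ge1$ with
\begin{equation}\label{eq:AMPrect}
\begin{aligned}
\bs f^t&=\bs X\bs v^t-\sum_{i=1}^t\sfa_{t,i}\bs u^i,&\qquad\bs u^{t+1}&=\su_{t+1}(\bs f^t),\\
\bs g^{t+1}&=\bs X^\sT\bs u^{t+1}-\sum_{i=1}^t\sfb_{t+1,i}\bs v^i,&\bs v^{t+1}&=\sv_{t+1}(\bs g^{t+1}).
\end{aligned}
\end{equation}
With $\hat\Phi$ as before and $\hat\Psi=\diag(\gamma/\alpha,\langle\sv_2'(\bs g^2)\rangle,\langle\sv_3'(\bs g^3)\rangle,\ldots)$, the coefficients are
\begin{equation}\label{eq:memrect}
(\sfa_{t,i})=\hat\Psi\,\hat r(\hat\Phi\hat\Psi),\qquad(\sfb_{t,i})=\gamma\,\hat\Phi\,\hat r(\hat\Psi\hat\Phi).
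\end{equation}

For the state evolution, take $Y\sim\normal(0,\Sigma)$ independent of $U_*$ and $Z\sim\normal(0,\Omega)$ independent of $V_*$, and set
\begin{equation}\label{eq:SEvarrect}
\begin{aligned}
F_t&=\mu_tU_*+Y_t,&\qquad U_1&=F_1/\alpha,&\qquad U_{t+1}&=\su_{t+1}(F_t),\\
G_t&=\nu_tV_*+Z_t,&V_1&=\gamma G_1/\alpha,&V_{t+1}&=\sv_{t+1}(G_{t+1}).
\end{aligned}
\end{equation}
Define $\Phi,\Delta$ as before, $\Gamma=(\E\{V_sV_t\})_{s,t}$ and $\Psi=\diag(\gamma/\alpha,\E\{\sv_2'(G_2)\},\ldots)$. With $J=\dbl\Phi\Delta$ and $K=\dbl\Psi\Gamma$, the recursion is
\begin{equation}\label{eq:SErect}
\mu_t=\frac\alpha\gamma\E\{V_tV_*\},\quad\nu_t=\alpha\E\{U_tU_*\},\quad\dbl A\Sigma=K\,r(JK),\quad\dbl B\Omega=\gamma J\,r(KJ).
\end{equation}
At each step $t\ge2$, the pair $(\nu_t,\Omega_t)$ is computed before $(\mu_t,\Sigma_t)$. The starting values are
\begin{equation}\label{eq:startrect}
\mu_1=\nu_1=\alpha\rho,\quad\Sigma_{11}=\alpha^2(1-\rho^2),\quad\Omega_{11}=\alpha^2(c-\rho^2),\quad\text{where } c=\frac{1+R(x)}{1+\gamma R(x)}.
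\end{equation}

\begin{theorem}\label{thm:rect}
Consider the model \eqref{eq:rect} under the assumptions of Section \ref{sec:prel}, with $\alpha/\sqrt\gamma>\tilde\alpha_{\rm s}$. Every $\Sigma_t$ and $\Omega_t$ is positive semidefinite. For every $T\ge1$ and $\psi,\varphi\in\PL(2)$, the iterates \eqref{eq:initrect}--\eqref{eq:AMPrect} almost surely satisfy
\begin{align*}
\lim_{m\to\infty}\frac1m\sum_{i=1}^m\psi(u_i^*,u_i^1,\ldots,u_i^{T+1},f_i^1,\ldots,f_i^T)&=\E\{\psi(U_*,U_1,\ldots,U_{T+1},F_1,\ldots,F_T)\},\\
\lim_{n\to\infty}\frac1n\sum_{i=1}^n\varphi(v_i^*,v_i^1,\ldots,v_i^{T},g_i^1,\ldots,g_i^T)&=\E\{\varphi(V_*,V_1,\ldots,V_T,G_1,\ldots,G_T)\}.
\end{align*}
\end{theorem}

This contains \cite[Theorem 2]{MV21}; the formulas are matched in Appendix \ref{app:free}. The conditions imposed there on the signs of the cumulants and on the law of the signals (i.i.d., centered, log-Sobolev) are not needed. The recursion of \cite{MV21} carries an extra variable $F_0=\alpha U_1$. The proof gives $\bs f^1\approx\alpha\bs u^1$, so $F_0$ must coincide with $F_1$, and we omit the index $0$.

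\section{Proof Sketch: Symmetric Square Matrices}

Write $Z$ for the noise part of an iterate and split $U=P+\Phi Z$. By Gaussian integration by parts, $P$ is uncorrelated with $Z$. The first coordinate of $P$ is $\rho U_*$, which does not involve the noise. Along an eigenvector of $\bs W$ with eigenvalue $\lambda$, the AMP equations become the finite linear system
\[
\check z=(\lambda I-B)(\check p+\Phi\check z),\qquad\text{with solution}\qquad\check z=H(\lambda)\check p.
\]
We therefore build two samples. In the original basis, $\bs Z$ is Gaussian and $\bs P$ is computed from it. In the eigenbasis, $\cb P$ is Gaussian and $\cb Z$ is computed from it. The choice of $B$ and $\Sigma$ in \eqref{eq:SE} gives the two samples the same limiting Gram matrix, so some rotation nearly maps one to the other. In each pair of corresponding columns, one is Gaussian and the other depends only on earlier columns. Because of this, the rotation can be taken to be the Haar matrix $\bs O$.

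The sample now nearly solves the AMP equations. The first equation says that its first column is an approximate eigenvector of $\bs X$ with eigenvalue $\theta>b$, so this column is close to the PCA estimate. Lipschitz continuity does the rest. Appendix \ref{app:sq} gives the complete proof, and Appendix \ref{app:rect} treats the rectangular case. Both use the coupling in Appendix \ref{app:couple}.

{\small
\begin{thebibliography}{ZJVM26}

\bibitem[BG09]{BG09} F.~Benaych-Georges, \emph{Rectangular random matrices, related convolution}, Probab. Theory Related Fields 144 (2009).

\bibitem[BGN11]{BGN11} F.~Benaych-Georges and R.~R. Nadakuditi, \emph{The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices}, Adv. Math. 227 (2011).

\bibitem[BGN12]{BGN12} F.~Benaych-Georges and R.~R. Nadakuditi, \emph{The singular values and vectors of low rank perturbations of large rectangular random matrices}, J. Multivariate Anal. 111 (2012).

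\bibitem[CLM25]{CLM25} H.~Chen, S.~Liu and J.~Ma, \emph{Orthogonal approximate message passing with optimal spectral initializations for rectangular spiked matrix models}, arXiv:2512.19334.

\bibitem[\c{C}YF+26]{CYF26} B.~\c{C}akmak, H.~Yan, A.~Fengler, G.~Caire and L.~Liu, \emph{An orthogonal approximate message passing framework for multiuser communications}, arXiv:2606.26777.

\bibitem[DSL24]{DSL24} R.~Dudeja, S.~Sen and Y.~M. Lu, \emph{Spectral universality in regularized linear regression with nearly deterministic sensing matrices}, IEEE Trans. Inform. Theory 70 (2024).

\bibitem[Fan22]{Fan22} Z.~Fan, \emph{Approximate message passing algorithms for rotationally invariant matrices}, Ann. Statist. 50 (2022).

\bibitem[Hig08]{Hig08} N.~J. Higham, \emph{Functions of Matrices: Theory and Computation}, SIAM, 2008.

\bibitem[LM24]{LM24} S.~Liu and J.~Ma, \emph{Unifying AMP algorithms for rotationally-invariant models}, arXiv:2412.01574.

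\bibitem[Lu21]{Lu21} Y.~M. Lu, \emph{Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles}, arXiv:2101.07464.

\bibitem[Mat96]{Mat96} R.~Mathias, \emph{A chain rule for matrix functions and applications}, SIAM J. Matrix Anal. Appl. 17 (1996).

\bibitem[MoV21]{MoV21} A.~Montanari and R.~Venkataramanan, \emph{Estimation of low-rank matrices via approximate message passing}, Ann. Statist. 49 (2021).

\bibitem[MV21]{MV21} M.~Mondelli and R.~Venkataramanan, \emph{PCA initialization for approximate message passing in rotationally invariant models}, arXiv:2106.02356.

\bibitem[NS06]{NS06} A.~Nica and R.~Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.

\bibitem[O\c{C}W16]{OCW16} M.~Opper, B.~\c{C}akmak and O.~Winther, \emph{A theory of solving TAP equations for Ising models with general invariant random matrices}, J. Phys. A 49 (2016).

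\bibitem[Ree25]{Ree25} G.~Reeves, \emph{Dimension-free bounds for generalized first-order methods via Gaussian coupling}, arXiv:2508.10782.

\bibitem[RSF19]{RSF19} S.~Rangan, P.~Schniter and A.~K. Fletcher, \emph{Vector approximate message passing}, IEEE Trans. Inform. Theory 65 (2019).

\bibitem[Tak20]{Tak20} K.~Takeuchi, \emph{Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements}, IEEE Trans. Inform. Theory 66 (2020).

\bibitem[Vil09]{Vil09} C.~Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem[ZJVM26]{ZJVM26} Y.~Zhang, H.~C. Ji, R.~Venkataramanan and M.~Mondelli, \emph{Optimal estimation in orthogonally invariant generalized linear models: spectral initialization and approximate message passing}, arXiv:2602.09240.

\bibitem[ZWF21]{ZWF21} X.~Zhong, T.~Wang and Z.~Fan, \emph{Approximate message passing for orthogonally invariant ensembles: multivariate non-linearities and spectral initialization}, arXiv:2110.02318.

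\end{thebibliography}
}

\appendix

\section{Free Probability Background}\label{app:free}

This appendix shows that the empirical coefficients are consistent, and that our closed forms agree with the series of \cite{MV21}.

\begin{lemma}\label{lem:R}
The following hold in both models.
\begin{itemize}
\item[(a)] Each $\hat\kappa_j\to\kappa_j$, and $\hat R(x)\to R(x)$.
\item[(b)] If the Taylor series of $\hat R$ at $0$ converges at $x$, then its sum is $\hat R(x)$.
\item[(c)] If the cumulants of $\Lambda$ of order at least $2$ are non-negative, then the Taylor series of $R$ at $0$ has radius of convergence larger than $x$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Rank-one interlacing gives $\lambda_i(\bs W)\le\lambda_i(\bs X)\le\lambda_{i-1}(\bs W)$, respectively $\sigma_{i+1}(\bs W)\le\sigma_i(\bs X)\le\sigma_{i-1}(\bs W)$. So $\hat\Lambda$ converges weakly to $\Lambda$, its support stays bounded, and its upper edge tends to $b$. Hence the moments and cumulants converge, and $\hat G\to G$ (respectively $\hat\phi\to\phi$ and $\hat D\to D$) uniformly near $\theta$. These functions are strictly decreasing, so $\hat G^{-1}(x)\to\theta$ (respectively $\hat D^{-1}(x)\to\theta$). This gives $\hat R(x)\to R(x)$.

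(b) As $\hat R$ is analytic on $[0,x]$, it equals its series on $[0,x)$. Abel's theorem extends this to $x$.

(c) By Pringsheim's theorem, a power series with non-negative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. But $R$ is analytic on $[0,x]$.
\end{proof}

\subsection{Symmetric Square Matrices}

Let $M$ vanish outside its first subdiagonal, except that $M_{11}=x$. Row $t$ of $M^j$ is then supported on column $\max(t-j,1)$, where it equals
\begin{equation}\label{eq:power}
x^{(j-t+1)_+}\prod_{i=\max(2,t+1-j)}^tM_{i,i-1}.
\end{equation}
Let $f$ be analytic near $0$ and $x$, with Taylor coefficients $f_j$ at $0$. Applying \eqref{eq:power} to an interpolating polynomial gives
\begin{equation}\label{eq:entries}
f(M)_{t,s}=\prod_{i=s+1}^tM_{i,i-1}\cdot
\begin{cases}f_{t-s},&2\le s\le t,\\ x^{1-t}\big(f(x)-\sum_{j<t-1}f_jx^j\big),&s=1.\end{cases}
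\end{equation}
By Lemma \ref{lem:R}(a), the coefficients \eqref{eq:mem} therefore converge to the entries of $B$ as soon as the relevant entries of $\hat\Phi$ converge to those of $\Phi$. By Lemma \ref{lem:R}(b), they are the coefficients in \cite[(3.3)]{MV21}.\footnote{The printed moment formula of \cite{MV21} divides by $n$ (or $m$), which adds to $\hat\Lambda$ an atom at $0$ of vanishing mass. If $\theta\ge0$, as always in the rectangular case, Lemma \ref{lem:R} holds for this version too. (For $\theta=0$, use $\hat G^{-1}(x)>0$ and $\hat G\to G<x$ on $(0,\infty)$.) If $\theta<0$, the series for this version diverges at $x$ for all large $n$, so it defines no algorithm. Indeed, suppose it converged for infinitely many $n$. Then $1/z+\sum_j\hat\kappa_{j+1}z^j$ would be a right inverse of the rational function $\hat G$ on $0<|z|<x$, hence injective, and the area theorem would give $|\hat\kappa_{j}|\le x^{-j}$ for $j\ge2$. Dominated convergence would give $0<\hat G^{-1}(z)\to G^{-1}(z)$ on $(0,x)$, contradicting $\theta<0$.}

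The upper right block of $\dbl\Phi\Delta^\ell$ is $\sum_{j+k=\ell-1}\Phi^j\Delta(\Phi^\sT)^k$. Under the sign condition, Lemma \ref{lem:R}(c) thus turns \eqref{eq:SE} into the second series in \eqref{eq:series}, which is \cite[(3.6)]{MV21} by \eqref{eq:power}. In general, the same expansion holds with the coefficients of an interpolating polynomial in place of the cumulants. This shows that $\Sigma_t$ is symmetric and is the leading block of $\Sigma_{t+1}$.

\subsection{Rectangular Matrices}\label{app:freerect}

Both $M=\Phi\Psi$ and $N=\Psi\Phi$ have the shape considered above, as do their empirical versions. By \eqref{eq:entries} with $f=\hat r$, the coefficients \eqref{eq:memrect} are consistent in the same sense, and they are those of \cite[(3.11)--(3.14)]{MV21}. Expanding \eqref{eq:SErect} as before gives
\begin{align*}
\Sigma&=\sum_{j,k\ge0}N^j\big(\kappa_{2(j+k+1)}\Gamma+\kappa_{2(j+k+2)}\Psi\Delta\Psi^\sT\big)(N^\sT)^k,\\
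\Omega&=\gamma\sum_{j,k\ge0}M^j\big(\kappa_{2(j+k+1)}\Delta+\kappa_{2(j+k+2)}\Phi\Gamma\Phi^\sT\big)(M^\sT)^k.
\end{align*}
By \eqref{eq:power}, these are \cite[(3.19)--(3.20)]{MV21} for the entries with positive indices. For $t\ge2$ the last column of $\Phi_t$ is zero, so $\Omega_t$ involves only $\Phi_t,\Delta_t,\Psi_{t-1},\Gamma_{t-1}$.

It remains to check that the starting values \eqref{eq:startrect} satisfy \eqref{eq:SErect}. They correspond to $\Delta_{11}=1$ and $\Gamma_{11}=\gamma^2c$. With $R$ and $R'$ evaluated at $x$, the two equations to be checked are
\begin{equation}\label{eq:check}
1-\rho^2=\gamma c\,xR'+xR'-R,\qquad c-\rho^2=xR'+\gamma c\,(xR'-R).
\end{equation}
Since $c(1+\gamma R)=1+R$, both say that $xR'(1+\gamma c)=1+R-\rho^2$. To obtain this, take the logarithmic derivative of $(1+R(z))(1+\gamma R(z))=zD^{-1}(z)^2$ at $x$, and multiply it by $x(1+R)=x\theta\phi(\theta)$.

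In \cite{MV21}, $\Omega_{11}$ is defined by solving the second equation of \eqref{eq:check} for $c=\rho^2+\Omega_{11}/\alpha^2$. That equation reads $(1-\gamma(xR'-R))c=\rho^2+xR'$. Its right side is positive, since $R$ is non-decreasing by \eqref{eq:Rrect}. Hence our solution is the only one.

\section{Proof of Theorem \ref{thm:sq}}\label{app:sq}

Appendix \ref{app:id} proves the identities behind the state evolution. Appendix \ref{app:sample} constructs an approximate solution of the AMP equations, and Appendix \ref{app:compare} compares it with the iterates.

\subsection{Identities for the State Evolution}\label{app:id}

If $I-L\Phi$ is invertible, put $\sH(L,\Phi)=(I-L\Phi)^{-1}L$. Then $z=\sH(L,\Phi)p$ solves $z=L(p+\Phi z)$.

\begin{lemma}[Block identity]\label{lem:block}
Let $H=\sH(L,\Phi)$. For all $\Sigma$ and $\Delta$, we have $\sH(\dbl L{-\Sigma},\dbl\Phi\Delta)=\dbl H{H'}$, where
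\begin{equation}\label{eq:block}
H'=H(\Delta-\Phi\Sigma\Phi^\sT)H^\sT-\Sigma-H\Phi\Sigma-\Sigma\Phi^\sT H^\sT.
\end{equation}
\end{lemma}

\begin{proof}
The matrix is block upper triangular, with diagonal blocks $H$ and $\sH(L^\sT,\Phi^\sT)=H^\sT$. The upper right block of the equation $\dbl H{H'}=\dbl L{-\Sigma}\big(I+\dbl\Phi\Delta\dbl H{H'}\big)$ gives
\[
(I-L\Phi)H'=L\Delta H^\sT-\Sigma(I+H\Phi)^\sT.
\]
Multiplying by $(I-L\Phi)^{-1}=I+H\Phi$ yields $H'=H\Delta H^\sT-(I+H\Phi)\Sigma(I+H\Phi)^\sT$.
\end{proof}

\begin{lemma}[Mean and covariance -- Square matrices]\label{lem:sq}
Let $\Phi$ have eigenvalues in $\{0,x\}$, let $\dbl B\Sigma=R(\dbl\Phi\Delta)$, and put $\Xi=\Delta-\Phi\Sigma\Phi^\sT$. Then $H(\lambda)=\sH(\lambda I-B,\Phi)$ is defined and continuous for $\lambda<\theta$, and
\begin{equation}\label{eq:two}
\E\{H(\Lambda)\}=0,\qquad\E\{H(\Lambda)\,\Xi\,H(\Lambda)^\sT\}=\Sigma.
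\end{equation}
\end{lemma}

\begin{proof}
We have $H(\lambda)=h_\lambda(\Phi)$, where
\[
h_\lambda(z)=\frac{\lambda-R(z)}{1-z(\lambda-R(z))},\qquad\text{so that}\qquad1+zh_\lambda(z)=\frac1{z\,(G^{-1}(z)-\lambda)}.
\]
The denominator of $h_\lambda$ is $1$ at $z=0$ and $x(\theta-\lambda)>0$ at $z=x$. By the definition of $G$, we have $\E\{h_\Lambda(z)\}=0$ on $(0,x]$. Differentiating at $0$ and $x$ shows that $\E\{h_\Lambda(M)\}=0$ for every matrix $M$ with eigenvalues in $\{0,x\}$.

Take $M=\dbl\Phi\Delta$. Then $h_\lambda(M)=\dbl H{H'}$, by Lemma \ref{lem:block} with $L=\lambda I-B$. So $H(\Lambda)$ and $H'(\Lambda)$ both have mean zero, and taking expectations in \eqref{eq:block} gives the second identity.
\end{proof}

For the variables \eqref{eq:SEvar}, Gaussian integration by parts gives $\E\{UZ^\sT\}=\Phi\Sigma$. Hence $P=U-\Phi Z$ satisfies
\begin{equation}\label{eq:stein}
\E\{PZ^\sT\}=0,\qquad\E\{PP^\sT\}=\Xi.
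\end{equation}
Note that $P_1=\rho U_*$, and that $P_t$ is a function of $(U_*,Z_{t-1})$ for $t\ge2$.

Positive semidefiniteness follows by induction. We have $\Xi_1=\rho^2>0$. By \eqref{eq:two}, $\Xi_t\succeq0$ implies $\Sigma_t\succeq0$. Then $Z_1,\ldots,Z_t$ exist, and $\Xi_{t+1}$ is the Gram matrix of $P_1,\ldots,P_{t+1}$, so $\Xi_{t+1}\succeq0$.

\subsection{Sampling the State Evolution}\label{app:sample}

Fix $T$, and let all state evolution matrices be $T\times T$. By \eqref{eq:ass}, some compact interval below $\theta$ contains all the $\lambda_i$ for large $n$. We extend $H$ continuously by constants outside this interval.

Let $\bs Z$ and $\cb P$ be $n\times T$ arrays with i.i.d.\ rows of laws $\normal(0,\Sigma)$ and $\normal(0,\Xi)$, independent of each other and of $(\bs u^*,\bs\lambda)$. Define $\tb F=\bs u^*\mu^\sT+\bs Z$, $\tb u^1=\tb f^1/\alpha$, $\tb u^{t+1}=\su_{t+1}(\tb f^t)$ and $\tb U=(\tb u^1,\ldots,\tb u^T)$. Define also the arrays $\bs P$ and $\cb Z$ by
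\[
\bs P=\tb U-\bs Z\Phi^\sT,\qquad\check z_i=H(\lambda_i)\,\check p_i\quad(1\le i\le n).
\]

We apply Lemma \ref{lem:couple} with the list $\cb p^1,\bs z^1,\cb p^2,\bs z^2,\ldots$. Its ordering condition holds: $\bs p^1=\rho\bs u^*$, each later $\bs p^t$ is a function of $(\bs u^*,\bs z^{t-1})$, and $H$ is lower triangular. By (F1) and (F2), the normalized Gram matrices of $(\bs P,\bs Z)$ and $(\cb P,\cb Z)$ converge. Both limits equal $\diag(\Xi,\Sigma)$, the first by \eqref{eq:stein} and the second by \eqref{eq:two}. So we may realize the arrays in such a way that
\[
\bs O\bs P\approx\cb P,\qquad\bs O\bs Z\approx\cb Z,\qquad\text{and hence}\qquad\bs O\tb U\approx\cb U:=\cb P+\cb Z\Phi^\sT.
\]
By the definition of $H$, we have $\check z_i=(\lambda_iI-B)\check u_i$ for large $n$, that is, $\cb Z=\diag(\bs\lambda)\cb U-\cb UB^\sT$. Multiplying by $\bs O^\sT$ gives $\bs Z\approx\bs W\tb U-\tb UB^\sT$. Finally, $\frac\alpha n{\bs u^*}^\sT\tb U\to\mu^\sT$ by \eqref{eq:SE}. Therefore
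\begin{equation}\label{eq:approx}
\tb F\approx\bs X\tb U-\tb UB^\sT.
\end{equation}

\subsection{Comparison with the AMP Iterates}\label{app:compare}

Since $\tb f^1=\alpha\tb u^1$ and $B_{11}=R(x)=\theta-\alpha$, the first column of \eqref{eq:approx} says that $\bs X\tb u^1\approx\theta\tb u^1$. Let $\bs w$ be the component of $\tb u^1$ orthogonal to $\bs u_\PCA$. Then
\[
(\theta-\lambda_2(\bs X))\,\|\bs w\|\le\|\bs X\tb u^1-\theta\tb u^1\|,\qquad\lambda_2(\bs X)\le\lambda_1(\bs W)\to b<\theta,
\]
so $\bs w\approx0$. Moreover $\|\tb u^1\|^2/n\to1$ and $\langle\tb u^1,\bs u^*\rangle/n\to\rho>0$. These fix the length and the sign, and we obtain $\tb u^1\approx\sqrt n\,\bs u_\PCA=\bs u^1$.

Suppose that $\bs u^s\approx\tb u^s$ for $s\le t$ and $\bs f^s\approx\tb f^s$ for $s<t$. The derivatives $\su_s'$ are bounded and continuous, so $\hat\Phi_t\to\Phi_t$ by (F1). By \eqref{eq:entries} and Lemma \ref{lem:R}(a), $\sfb_{t,i}\to B_{t,i}$. As $\|\bs X\|_{\rm op}$ is bounded, comparing \eqref{eq:AMP} with column $t$ of \eqref{eq:approx} gives $\bs f^t\approx\tb f^t$. Then $\bs u^{t+1}\approx\tb u^{t+1}$, because $\su_{t+1}$ is Lipschitz. By induction and (F2),
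\[
(\bs u^*,\bs u^1,\ldots,\bs u^{T+1},\bs f^1,\ldots,\bs f^T)\approx(\bs u^*,\tb U,\tb u^{T+1},\tb F)\toW(U_*,U_1,\ldots,U_{T+1},F_1,\ldots,F_T).
\]
The theorem follows from (F1). \qed

\section{Proof of Theorem \ref{thm:rect}}\label{app:rect}

We take the same three steps, with one sample for each side of $\bs W$.

\subsection{Identities for the State Evolution}

\begin{lemma}[Mean and covariance -- Rectangular matrices]\label{lem:rect}
Let $\Phi,\Psi,\Delta,\Gamma$ be square matrices such that $\Phi\Psi$ has eigenvalues in $\{0,x\}$. Define $A,B,\Sigma,\Omega$ by \eqref{eq:SErect}, and put $\Xi=\Delta-\Phi\Sigma\Phi^\sT$ and $\Theta=\Gamma-\Psi\Omega\Psi^\sT$. Then
\[
H(\lambda)=\sH\big(L,\diag(\Phi,\Psi)\big),\qquad L=\begin{pmatrix}-A&\lambda I\\\lambda I&-B\end{pmatrix},
\]
is defined and continuous for $0\le\lambda<\theta$. With subscripts denoting blocks,
\begin{align}
\E\{H_{11}(\Lambda)\}&=0,&\E\{H_{22}(\bar\Lambda)\}&=0,\label{eq:meanrect}\\
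\E\{H(\Lambda)\diag(\Xi,\Theta)H(\Lambda)^\sT\}_{11}&=\Sigma,&\E\{H(\bar\Lambda)\diag(\Xi,\Theta)H(\bar\Lambda)^\sT\}_{22}&=\Omega.\label{eq:covrect}
\end{align}
\end{lemma}

\begin{proof}
Put $M=\Phi\Psi$ and $N=\Psi\Phi$, so that $A=r(N)\Psi$ and $B=\gamma\,r(M)\Phi$. The matrix $H(\lambda)$ maps $(p,s)$ to the solution $(y,z)$ of
\begin{equation}\label{eq:system}
y=\lambda(s+\Psi z)-A(p+\Phi y),\qquad z=\lambda(p+\Phi y)-B(s+\Psi z).
\end{equation}
Equivalently, $(I+R(N))y-\lambda\Psi z=\lambda s-Ap$ and $(I+\gamma R(M))z-\lambda\Phi y=\lambda p-Bs$. Eliminating either unknown, by means of $\Psi f(M)=f(N)\Psi$ and $\Phi f(N)=f(M)\Phi$, gives
\begin{equation}\label{eq:Hrect}
H(\lambda)=\begin{pmatrix}h_\lambda(N)\Psi&\lambda\,q_\lambda(N)^{-1}\\\lambda\,q_\lambda(M)^{-1}&\bar h_\lambda(M)\Phi\end{pmatrix},
\end{equation}
where
\[
q_\lambda(w)=(1+R(w))(1+\gamma R(w))-w\lambda^2,\quad h_\lambda=\frac{\lambda^2-(1+\gamma R)r}{q_\lambda},\quad\bar h_\lambda=\frac{\lambda^2-\gamma(1+R)r}{q_\lambda}.
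\]
Since $q_\lambda(0)=1$ and $q_\lambda(x)=x(\theta^2-\lambda^2)>0$, the elimination also shows that the system is nonsingular. For $w\in(0,x]$ and $\zeta=D^{-1}(w)$, equation \eqref{eq:Rrect} gives
\[
1+wh_\lambda(w)=\frac{1+\gamma R(w)}{q_\lambda(w)}=\frac{\zeta}{\phi(\zeta)(\zeta^2-\lambda^2)},\qquad1+w\bar h_\lambda(w)=\frac{1+R(w)}{q_\lambda(w)}=\frac{\zeta}{\bar\phi(\zeta)(\zeta^2-\lambda^2)}.
\]
Thus $\E\{h_\Lambda\}$ and $\E\{\bar h_{\bar\Lambda}\}$ vanish identically, which proves \eqref{eq:meanrect}.

Now apply \eqref{eq:meanrect} with $(J,K)$ in place of $(\Phi,\Psi)$. This replaces $A$ by $\dbl A\Sigma$ and $B$ by $\dbl B\Omega$. After exchanging the two middle block rows and columns, the two arguments of $\sH$ become $\dbl L{-\diag(\Sigma,\Omega)}$ and $\dbl{\diag(\Phi,\Psi)}{\diag(\Delta,\Gamma)}$. So the corresponding matrix $H'$ of Lemma \ref{lem:block} satisfies $\E\{H'_{11}(\Lambda)\}=\E\{H'_{22}(\bar\Lambda)\}=0$. Taking expectations in the diagonal blocks of \eqref{eq:block}, and using \eqref{eq:meanrect}, gives \eqref{eq:covrect}.
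\end{proof}

For the variables \eqref{eq:SEvarrect}, put $P=U-\Phi Y$ and $S=V-\Psi Z$. Then $P_1=\rho U_*$ and $S_1=\gamma\rho V_*$. For $t\ge2$, $P_t$ is a function of $(U_*,Y_{t-1})$ and $S_t$ is a function of $(V_*,Z_t)$. As in \eqref{eq:stein},
\begin{equation}\label{eq:steinrect}
\E\{PY^\sT\}=\E\{SZ^\sT\}=0,\qquad\E\{PP^\sT\}=\Xi,\qquad\E\{SS^\sT\}=\Theta.
\end{equation}

Positive semidefiniteness again follows by induction. By Appendix \ref{app:freerect}, the lemma applies at $t=1$ with $\Xi_1=\rho^2$ and $\Theta_1=\gamma^2\rho^2$, so $\Sigma_1,\Omega_1\ge0$. For $t\ge2$, the last column of $H_{22}$ is zero, so \eqref{eq:covrect} expresses $\Omega_t$ through $\Xi_t$ and $\Theta_{t-1}$ only. Using \eqref{eq:steinrect} and \eqref{eq:covrect} alternately, we find that $\Xi_t,\Omega_t,\Theta_t,\Sigma_t\succeq0$, in this order.

\subsection{Sampling the State Evolution}

Fix $T$ and extend $H$ as in Appendix \ref{app:sample}. Let $\bs Y,\cb P\in\reals^{m\times T}$ and $\bs Z,\cb S\in\reals^{n\times T}$ have i.i.d.\ centered Gaussian rows with covariances $\Sigma,\Xi$ and $\Omega,\Theta$. Take them independent of each other and of $(\bs u^*,\bs v^*,\bs\lambda)$. Apply \eqref{eq:SEvarrect} row by row to $(\bs u^*,\bs Y)$ and $(\bs v^*,\bs Z)$ to obtain $\tb F,\tb U,\tb u^{T+1}$ and $\tb G,\tb V$. Put
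\[
\bs P=\tb U-\bs Y\Phi^\sT,\quad\bs S=\tb V-\bs Z\Psi^\sT,\quad
\begin{pmatrix}\check y_i\\\check z_i\end{pmatrix}=H(\lambda_i)\begin{pmatrix}\check p_i\\\check s_i\end{pmatrix}\ \ (i\le m),\quad\check z_i=H_{22}(0)\check s_i\ \ (i>m).
\]

We apply Lemma \ref{lem:couple} to $(\bs P,\bs Y,\cb P,\cb Y)$ and $(\bs S,\bs Z,\cb S,\cb Z)$. The list is $\cb p^1,\cb s^1,\bs z^1,\bs y^1$, followed by $\cb p^t,\bs z^t,\cb s^t,\bs y^t$ for $t=2,\ldots,T$. The ordering condition holds for $\bs P$ and $\bs S$ by the description of $P_t$ and $S_t$ above. It holds for $\cb Y$ and $\cb Z$ because all four blocks of \eqref{eq:Hrect} are lower triangular, and the diagonal of $H_{22}$ vanishes after its first entry.

By \eqref{eq:meanrect}, \eqref{eq:covrect}, \eqref{eq:steinrect} and (F2), the normalized Gram matrices of $(\bs P,\bs Y)$ and $(\cb P,\cb Y)$ tend to $\diag(\Xi,\Sigma)$. Those of $(\bs S,\bs Z)$ and $(\cb S,\cb Z)$ tend to $\diag(\Theta,\Omega)$. For the last of these limits, pad $\bs\lambda$ with $n-m$ zeros, so that it converges to $\bar\Lambda$. Pad $\cb P$ with independent Gaussian rows, which have no effect because $H_{21}(0)=0$.

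The lemma gives $\bs O(\bs P,\bs Y)\approx(\cb P,\cb Y)$ and $\bs Q(\bs S,\bs Z)\approx(\cb S,\cb Z)$. Rotating \eqref{eq:system} back to the original bases, we get $\bs Y\approx\bs W\tb V-\tb UA^\sT$ and $\bs Z\approx\bs W^\sT\tb U-\tb VB^\sT$. Since $\frac\alpha m{\bs v^*}^\sT\tb V\to\mu^\sT$ and $\frac\alpha m{\bs u^*}^\sT\tb U\to\nu^\sT$,
\begin{equation}\label{eq:approxrect}
\tb F\approx\bs X\tb V-\tb UA^\sT,\qquad\tb G\approx\bs X^\sT\tb U-\tb VB^\sT.
\end{equation}

\subsection{Comparison with the AMP Iterates}

We have $A_{11}=B_{11}=\alpha R(x)$, $\tb f^1=\alpha\tb u^1$ and $\tb v^1=\gamma\tb g^1/\alpha$. The first columns of \eqref{eq:approxrect} therefore read
\[
\bs X\tb v^1\approx\alpha(1+R(x))\tb u^1,\qquad\bs X^\sT\tb u^1\approx(1+\gamma R(x))\tb g^1.
\]
By \eqref{eq:Rrect}, they imply $\bs X\bs X^\sT\tb u^1\approx\theta^2\tb u^1$. As $\sigma_2(\bs X)\le\sigma_1(\bs W)\to b<\theta$, the argument of Appendix \ref{app:compare} applied to $\bs X\bs X^\sT$ gives $\bs u^1\approx\tb u^1$. Then \eqref{eq:initrect} and Lemma \ref{lem:R}(a) give $\bs g^1\approx\tb g^1$ and $\bs v^1\approx\tb v^1$.

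Now go through $\bs f^1,\bs u^2,\bs g^2,\bs v^2,\bs f^2,\ldots$ in order, assuming that every earlier iterate is $\approx$ its sampled version. A denoising step preserves this property, by Lipschitz continuity. In a multiplication step, the coefficients involve only earlier iterates. They converge to the entries of $A$ or $B$, by (F1), \eqref{eq:entries} and Lemma \ref{lem:R}(a). Since $\|\bs X\|_{\rm op}$ is bounded and $B_{t,t}=0$ for $t\ge2$, comparing \eqref{eq:AMPrect} with \eqref{eq:approxrect} shows that this step preserves the property too. Hence every iterate is $\approx$ its sampled version, and (F1) and (F2) finish the proof. \qed

\section{A coupling lemma}\label{app:couple}

Below, $\mathcal D$ stands for the signals and the noise spectrum in dimension $n$.

\begin{lemma}\label{lem:couple}
Let $\bs O$ be an $n\times n$ Haar orthogonal matrix independent of $\mathcal D$, and let $\Xi,\Sigma\succeq0$ be fixed. Consider $n\times T$ arrays $(\bs P,\bs Z,\cb P,\cb Z)$ specified as follows.
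\begin{itemize}
\item[(i)] $\cb P$ and $\bs Z$ have i.i.d.\ rows of laws $\normal(0,\Xi)$ and $\normal(0,\Sigma)$. They are independent of each other and of $\mathcal D$.
\item[(ii)] The columns of $\cb P$ and $\bs Z$ are merged into a fixed list, which keeps the order within each array. Each $\bs p^t$ is a function of $\mathcal D$ and of the columns listed before $\cb p^t$. Each $\cb z^t$ is a function of $\mathcal D$ and of the columns listed before $\bs z^t$.
\end{itemize}
The arrays can be realized on an extension of the probability space of $(\mathcal D,\bs O)$ so that $\bs O(\bs P,\bs Z)\approx(\cb P,\cb Z)$ on the event that
\begin{equation}\label{eq:gram}
\tfrac1n(\bs P,\bs Z)^\sT(\bs P,\bs Z)\to\diag(\Xi,\Sigma)\qquad\text{and}\qquad\tfrac1n(\cb P,\cb Z)^\sT(\cb P,\cb Z)\to\diag(\Xi,\Sigma).
\end{equation}
The same holds jointly for two independent Haar matrices, of sizes $m$ and $n$, each with its own quadruple of arrays. In that case the four Gaussian arrays are independent, and their columns form a single list.
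\end{lemma}

\begin{proof}
By symmetric Gaussian elimination, there is a fixed invertible lower triangular matrix $C$ such that $C\Xi C^\sT$ is diagonal with entries in $\{0,1\}$. Replace $\bs P,\cb P$ by $\bs PC^\sT,\cb PC^\sT$, and treat $\bs Z,\cb Z$ likewise. This affects neither (ii) nor the conclusion. If a diagonal entry is $0$, the Gaussian column vanishes and its partner is $\approx0$ on the event \eqref{eq:gram}. We discard such pairs.

We are left with pairs of corresponding columns $(\bs a^k,\cb a^k)$, $1\le k\le\ell$, numbered in the order of the list. Let $\mathcal F_k$ be generated by $\mathcal D$ and the first $k$ pairs. In pair $k$, one vector is $\mathcal F_{k-1}$-measurable. The other is standard Gaussian and independent of $\mathcal F_{k-1}$.

For $n>\ell$, apply Gram--Schmidt to $(\bs a^k)$ and to $(\cb a^k)$, obtaining orthonormal sequences $(\bs e^k)$ and $(\cb e^k)$. If a residual is zero, choose the next unit vector by a fixed measurable rule. On the event \eqref{eq:gram}, both normalized Gram matrices tend to the identity, so
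\begin{equation}\label{eq:GS}
\bs a^k\approx\sqrt n\,\bs e^k,\qquad\cb a^k\approx\sqrt n\,\cb e^k.
\end{equation}

Let $\pi_k$ be the uniform law on the orthogonal matrices that map $\bs e^j$ to $\cb e^j$ for all $j\le k$. Thus $\pi_0$ is the Haar measure. We claim that
\[
\E\{\pi_k\mid\mathcal F_{k-1}\}=\pi_{k-1}.
\]
Suppose that $\cb a^k$ is the Gaussian vector; the other case follows by transposition. Given $\mathcal F_{k-1}$, the vector $\bs e^k$ is fixed, and $\cb e^k$ is uniform on the unit sphere orthogonal to $\cb e^1,\ldots,\cb e^{k-1}$. The image of $\bs e^k$ under a matrix drawn from $\pi_{k-1}$ has this same law. Conditionally on that image being $\cb e^k$, the matrix has law $\pi_k$. This proves the claim.

Draw $\bs O'$ from $\pi_\ell$. By the claim, its law given $\mathcal D$ is $\pi_0$, so $(\mathcal D,\bs O')$ has the law of $(\mathcal D,\bs O)$. We may therefore take $\bs O'=\bs O$, by sampling the arrays, for each $n$, from their conditional law given $(\mathcal D,\bs O')$. Then $\bs O\bs e^k=\cb e^k$ for all $k$, and \eqref{eq:GS} gives the result.

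For two Haar matrices, run Gram--Schmidt separately for each, and let $\pi_k$ be the product of the two uniform laws. Each step changes only one factor, so the proof is unchanged.
\end{proof}

\end{document}
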